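# Prediction and Evaluation without Test Labels when IID Categorical Data Are Made Incomplete by an Unknown Process

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can we predict, and can we know how well we are predicting, when the process that makes data incomplete is unknown, selective and free to change? We study finitely many outcomes and actions, IID complete data, and an incompleteness process that never lies but is otherwise arbitrary. We give an explicit rule whose loss, with high probability and on every stretch of a sequence of $T$ units, is at most an observable quantity plus $O(\sqrt T\ln T)$. The classes of the predicted units need never be revealed. If the observed frequencies pass through finitely many long regimes, the rule asymptotically attains in each regime the smallest loss that can be guaranteed, even when the law of the complete data is unknown.

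When that law is known and positive, and complete observations are possible, we determine the minimax regret to first order. It is $(\kappa/\pi+o(1))\sqrt T\ln T$, where $\kappa$ is the value of a Gaussian control problem. The constant is positive exactly when some observation admits no action that is optimal for all its completions. In that case, processes that act independently on the units give regret of order only $\sqrt T$.

**Keywords.** Incomplete data, missing data, conservative inference rule, imprecise probability, empirical evaluation, sequential prediction, minimax regret.

## 1 Introduction

Imagine that a classifier has been installed in a hospital. The population of patients is stable, but the habits that decide which entries of a record are filled in are not. Nobody reports the true diagnoses back. Can the classifier remain accurate, and can anyone verify that it does?

Zaffalon [18] gives reasons for pessimism. Under near-ignorance about the *incompleteness process* (IP), he derives the *conservative inference rule* (CIR), which considers every completion of the data (see also [5, 19]). The same rule results whether the IP sees the whole data set or is *independently distributed* (ID), that is, acts separately on each unit. He also exhibits a change of IP that takes a classifier's accuracy on a pattern from 100% to 0%, and concludes that empirical evaluation fails in general. Whether CIR is strong enough in practice is left open.

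Later work on such changes obtains guarantees by restricting the IP: to ignorable processes [15], or to underreporting completely at random [20]. Robust probability updating [17] needs no such restriction, but treats a single unit with a known law.

This paper starts from a conservation principle. If the complete data are independently and identically distributed (IID), the values that an IP hides are absent from those that it shows. Unlabelled observations therefore carry information about the current IP. Section 2 turns this into a rule that attaches a *price* to each completion before taking the worst case, and bounds its loss on every time interval under every truthful IP (Theorem 3). Section 3 shows that the bound is asymptotically optimal over finitely many long regimes, and that it repairs Zaffalon's example. For a known positive law, Section 4 finds the minimax regret with its leading constant (Theorem 9). Section 5 shows that general and ID processes, which CIR does not distinguish, differ by a factor of order $\ln T$ in every non-trivial problem of that kind.

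Several ingredients are borrowed. Our benchmark is of the type introduced by Rustichini [16] for partial monitoring, where $\sqrt T$ rates are known for signals that do not depend on the action [10, 11]. We claim no novelty for the $\sqrt T$ rate in the ID case. Cores, their intersections and their transport description belong to partial identification [1, 7, 12]. Dual vectors for the one-unit game appear in [17], dual prices are used in online allocation [2], and our update is an implicit one [9]. The matrix factorization below is from [3, 6]. Its logarithm is that of the Rademacher–Menshov inequality, and the associated constant $1/\pi$ is known [13]. Gaussian limits for the optimal release of information go back to Mertens and Zamir [14].

The difficulty that the cited regret bounds do not address is that a general IP sees the future. It can correlate our prices with data not yet observed, so the fluctuations of the IID sample no longer average out as a martingale.

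## 2 Sequential Prediction in a General Setting

### 2.1 Sets and Variables

Let $\mathcal D$ be a set of $k$ *ideal* values, for instance class–attribute pairs. Let $\mathcal O$ be a family of non-empty subsets of $\mathcal D$, called *observations*, that contains the singletons. Write $\Delta(o)$ for the mass functions supported on $o$, $e_d$ for the point mass at $d$, and $|\cdot|$ for the Euclidean norm. For $y\in\mathbb R^{\mathcal D}$ and $A\subseteq\mathcal D$, put $y(A):=\sum_{d\in A}y(d)$.

There is a finite set $\mathcal A$ of actions, such as classes or sets of classes, and a loss $\ell:\mathcal A\times\mathcal D\to[0,1]$, extended bilinearly.

Unit $t\le T$ has ideal value $d_t$ and observation $o_t$. The horizon $T$ is known. A *rule* chooses $p_t\in\Delta(\mathcal A)$ as a function of $o_1,\dots,o_t$. It incurs the loss $\ell(p_t,d_t)$, which it is not told. A learning set is simply an initial stretch whose observations disclose the class. For an interval $I$, let $\hat\mu_I$ be the empirical distribution of $(o_t)_{t\in I}$.

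### 2.2 Measures and Assumptions

We assume throughout that
$$d_1,\dots,d_T\text{ are IID with law }\theta,\qquad d_t\in o_t\text{ for all }t. \tag{1}$$
An IP is any conditional law of $(o_1,\dots,o_T)$ given $(d_1,\dots,d_T)$ that respects (1). It may depend on future units. Unlike in [18], it may also depend on the classes to be predicted.

Let $H(q):=\min_a\ell(a,q)$. For a *price vector* $\varphi\in\mathbb R^{\mathcal D}$, define
$$\psi_o(\varphi):=\min_{p\in\Delta(\mathcal A)}\max_{d\in o}[\ell(p,d)-\varphi(d)]=\max_{q\in\Delta(o)}[H(q)-\langle\varphi,q\rangle]. \tag{2}$$
The equality is the minimax theorem. The function $\psi_o$ is convex and piecewise linear.

To see the link with CIR, suppose that the law of the class given the attributes is known, and that the IP looks only at attributes. We may then take $\mathcal D$ to be the attribute space and $\ell$ the conditional expected loss. In that case $\psi_o(0)$ is the smallest upper expected loss under CIR. Conservative updating thus corresponds to zero prices.

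### 2.3 The Value of Observed Frequencies

The *core* of a mass function $\mu$ on $\mathcal O$ is
$$\operatorname{Core}(\mu):=\Big\{\sum_o\mu(o)q_o:\ q_o\in\Delta(o)\Big\}.$$
It consists of the laws $\vartheta$ such that $\vartheta(A)\ge\mu\{o:o\subseteq A\}$ for all $A$ [1].

Let a non-empty closed convex set $\Theta\subseteq\Delta(\mathcal D)$ describe what is known about $\theta$, and put $\overline E_\Theta(\varphi):=\max_{\vartheta\in\Theta}\langle\varphi,\vartheta\rangle$. If $\Theta$ meets the core, define
$$V(\Theta,\mu):=\max\Big\{\sum_o\mu(o)H(q_o):\ q_o\in\Delta(o),\ \sum_o\mu(o)q_o\in\Theta\Big\}.$$
Sampling error can make empirical frequencies incompatible with $\Theta$. So we fix $B\ge1$, put $K:=[0,B]^{\mathcal D}$, and define for every $\mu$
$$V_B(\Theta,\mu):=\min_{\varphi\in K}\Big[\overline E_\Theta(\varphi)+\sum_o\mu(o)\psi_o(\varphi)\Big]. \tag{3}$$
This never exceeds the conservative guarantee $\sum_o\mu(o)\psi_o(0)$.

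**Lemma 1.** *Suppose that $\Theta$ meets $\operatorname{Core}(\mu)$.*

*(a) There are $\theta\in\Theta$ and an IID IP, with observation law $\mu$, under which every rule has expected loss at least $V(\Theta,\mu)$ on each unit.*

*(b) $V_B(\Theta,\mu)$ decreases to $V(\Theta,\mu)$ as $B\to\infty$.*

*(c) If $\Theta=\{\theta\}$ and $B\ge k-1$, the two are equal.*

*Proof.* (a) Take maximizers $q_o$, and put $\theta:=\sum_o\mu(o)q_o$ and $P(o\mid d):=\mu(o)q_o(d)/\theta(d)$. The posterior of $d_t$ is then $q_{o_t}$.

(b) By (2) and the minimax theorem, $V_B$ is the maximum over $\vartheta\in\Theta$ and $(q_o)$ of
$$\sum_o\mu(o)H(q_o)-\frac B2\Big\|\vartheta-\sum_o\mu(o)q_o\Big\|_1.$$
The claim follows by compactness.

(c) By linear programming duality, the objective in (3) has minimum $V$ over $\mathbb R^{\mathcal D}$. Suppose that two consecutive values of a minimizer differ by $1+s$, with $s>0$. Add $s$ to the prices on the set $A$ below the gap. This lowers $\psi_o$ by $s$ if $o$ meets $A$, and leaves it unchanged otherwise. It raises $\langle\varphi,\theta\rangle$ by $s\theta(A)\le s\mu\{o:o\cap A\ne\emptyset\}$. Repeating, we obtain a minimizer of range at most $k-1$. Adding a constant puts it in $K$ without changing the objective. ∎

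### 2.4 Derivation

Let $r_j:=4^{-j}\binom{2j}{j}$ be the Taylor coefficients of $(1-z)^{-1/2}$. Let $Q$ be the lower triangular $T\times T$ matrix with $Q_{ts}=r_{t-s}$. Then $Q^2=L$, the lower triangular matrix of ones.

Wallis' product gives $r_j^2\le1/(2j+1)$ and $r_j^2\sim1/(\pi j)$. Hence $\|Q\|_{\rm op}^2\le(\sum_{j<T}r_j)^2\le2T$, and every row and column of $Q$ has squared norm at most
$$\rho_T:=\sum_{j<T}r_j^2\sim\frac{\ln T}\pi .$$
Moreover $\rho_T\le h_T:=\sum_{j=1}^T\frac1{2j-1}\le1+\frac12\ln T$. These matrices act on sequences of vectors through the time index.

Put $w_j:=2/(4j^2-1)$, so that $\sum_{j\ge i}w_j=1/(2i-1)$. For vectors $\delta_1,\dots,\delta_T$, extended by zero to all integer times, define
$$\mathcal E(\delta):=\sum_{t\in\mathbb Z}\sum_{j\ge1}w_j|\delta_t-\delta_{t-j}|^2 .$$

**Lemma 2.** *For all sequences $\xi,\delta$ of length $T$, $\ \sum_t\langle\xi_t,\delta_t\rangle\le|Q^\top\xi|\sqrt{\mathcal E(\delta)}$.*

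*Proof.* The left side is at most $|Q^\top\xi|\,|Q^{-1}\delta|$. The entries of $Q^{-1}\delta$ are Taylor coefficients of $(1-z)^{1/2}\sum_t\delta_tz^t$. The Fourier series of $|\sin|$ gives $|1-e^{i\omega}|=\frac2\pi\sum_jw_j|1-e^{ij\omega}|^2$. By Parseval's identity,
$$|Q^{-1}\delta|^2\le\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\omega}|\,\Big|\sum_t\delta_te^{it\omega}\Big|^2d\omega=\frac2\pi\,\mathcal E(\delta).\qquad∎$$

The lemma suggests penalizing a change of price against the entire past, with weights $w_j$. Let $\Theta_1\supseteq\Theta_2\supseteq\cdots$ be non-empty closed convex sets of laws, with $\Theta_t$ computed from $o_1,\dots,o_t$. Put
$$F_t:=\overline E_{\Theta_t}+\psi_{o_t},\qquad \eta:=B\sqrt{2k/T},\qquad \varphi_t:=0\ \text{ for }t\le0 .$$
The **priced conservative rule** computes
$$\varphi_t:=\arg\min_{\varphi\in K}\Big[F_t(\varphi)+\frac1{2\eta}\sum_{j\ge1}w_j|\varphi-\varphi_{t-j}|^2\Big] \tag{4}$$
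and plays a $p_t$ that minimizes $\max_{d\in o_t}[\ell(p,d)-\varphi_t(d)]$.

**Theorem 3 (Priced conservative rule theorem).** *Assume (1). There is a variable $\zeta$, depending only on $\theta$ and the ideal data, with $E\zeta^2\le1$ and $P(\zeta>1+x)\le e^{-x^2}$ for $x>0$, for which the following holds. For every IP, on the event $\theta\in\Theta_T$, every interval $I\subseteq\{1,\dots,T\}$ satisfies*
$$\sum_{t\in I}\ell(p_t,d_t)\le|I|\,V_B(\Theta_{\min I},\hat\mu_I)+B\sqrt{kT/2}\;h_T\,(1+\zeta)^2. \tag{5}$$

*Proof.* Put $\xi_t:=e_{d_t}-\theta$, $Z:=|Q^\top\xi|$ and $\zeta:=Z/\sqrt{Th_T}$. Independence gives $EZ^2\le T\rho_T$, so $E\zeta^2\le1$. Changing one $d_t$ changes $\zeta$ by at most $\sqrt{2/T}$. The bounded differences inequality then gives the tail bound.

Since $d_t\in o_t$ and $\theta\in\Theta_t$,
$$\ell(p_t,d_t)\le\psi_{o_t}(\varphi_t)+\varphi_t(d_t)\le F_t(\varphi_t)+\langle\xi_t,\varphi_t\rangle. \tag{6}$$
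Let $u$ attain $V_B(\Theta_{\min I},\hat\mu_I)$. The sets $\Theta_t$ decrease, so $\sum_{t\in I}F_t(u)\le|I|V_B(\Theta_{\min I},\hat\mu_I)$. Strong convexity in (4) yields
$$2\eta[F_t(\varphi_t)-F_t(u)]\le\sum_jw_j\big(|u-\varphi_{t-j}|^2-|\varphi_t-\varphi_{t-j}|^2\big)-|u-\varphi_t|^2. \tag{7}$$

Number the elements of $I$ as $i=1,\dots,n$. Put $\delta:=\varphi-u$ on $I$ and $\delta:=0$ elsewhere, and let $R:=B\sqrt k$. Sum (7) over $I$. At position $i$, the lags that leave $I$ contribute at most $R^2/(2i-1)$. The net coefficient of $|\delta_i|^2$ is $-1/(2(n-i)+1)$. On the other hand,
$$\mathcal E(\delta)=\sum_{1\le i'<i\le n}w_{i-i'}|\delta_i-\delta_{i'}|^2+\sum_{i=1}^n|\delta_i|^2\Big(\frac1{2i-1}+\frac1{2(n-i)+1}\Big).$$
As $|\delta_i|\le R$, we obtain
$$2\eta\sum_{t\in I}[F_t(\varphi_t)-F_t(u)]\le2R^2h_T-\mathcal E(\delta).$$

The sequence equal to $u$ on $I$ and to zero elsewhere has $\mathcal E\le2R^2h_T$. Applying Lemma 2 to it and to $\delta$ gives
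$$\sum_{t\in I}\langle\xi_t,\varphi_t\rangle\le Z\sqrt{\mathcal E(\delta)}+ZR\sqrt{2h_T}.$$
Insert both bounds in (6), and use $Z\sqrt{\mathcal E}-\mathcal E/(2\eta)\le\eta Z^2/2$. The loss exceeds $|I|V_B$ by at most
$$\frac{R^2h_T}\eta+\frac{\eta Z^2}2+ZR\sqrt{2h_T}=R\sqrt{T/2}\;h_T(1+\zeta)^2 .\qquad∎$$

## 3 On the Possibility of Empirical Evaluations

Replace $\zeta$ in (5) by $1+\sqrt{\ln(1/\alpha)}$. The right side can then be computed from the observations. It bounds the unobserved loss on all intervals at once, with failure probability at most $\alpha+P(\theta\notin\Theta_T)$.

No prior knowledge of $\theta$ is required. Let $\Theta_t$ consist of the laws $\vartheta$ such that
$$\vartheta(A)\ge\hat\mu_J\{o:o\subseteq A\}-\sqrt{2\ln T/|J|} \tag{8}$$
for all $A\subseteq\mathcal D$ and all intervals $J\subseteq\{1,\dots,t\}$. If there are none, keep the previous set. Since $o_t\subseteq A$ implies $d_t\in A$, Hoeffding's inequality gives $P(\theta\notin\Theta_T)\le2^kT^{-2}$ under every IP.

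**Corollary 4.** *Assume (1), with $\theta$ unknown. Fix $m$ and $\varepsilon>0$. For each $T$, let $\{1,\dots,T\}$ be split into consecutive non-random intervals $I_1,\dots,I_m$ of length at least $\varepsilon T$, unknown to the rule. Suppose that $\hat\mu_{I_j}\to\mu_j$ in probability. Put $\Theta^j:=\bigcap_{i<j}\operatorname{Core}(\mu_i)$, with $\Theta^1:=\Delta(\mathcal D)$.*

*With the sets (8) and $B=\ln T$, the priced conservative rule has average loss at most $V(\Theta^j,\mu_j)+o_P(1)$ on each $I_j$.*

*Conversely, for each $j$ there are an ideal law and an ID IP, with the same limits $\mu_1,\dots,\mu_j$, under which every rule has expected average loss at least $V(\Theta^j,\mu_j)$ on $I_j$.*

*Proof.* By the law of large numbers, $\theta$ lies in every $\operatorname{Core}(\mu_i)$. Fix $B'$ and a price vector $\varphi$ that attains $V_{B'}(\Theta^j,\mu_j)$. For any $\varepsilon'>0$, with probability tending to one, every member of $\Theta_{\min I_j}$ satisfies the inequalities defining $\Theta^j$ up to $\varepsilon'$. By compactness,
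$$\overline E_{\Theta_{\min I_j}}(\varphi)\le\overline E_{\Theta^j}(\varphi)+o_P(1).$$
Using $\varphi$ in (3), we see that the right side of (5), divided by $|I_j|$, is at most $V_{B'}(\Theta^j,\mu_j)+o_P(1)$. Now let $B'\to\infty$ and apply Lemma 1(b).

For the converse, use the law and IP of Lemma 1(a) on $I_j$. That law lies in each earlier core, so the same construction produces $\mu_i$ on $I_i$ for $i<j$. ∎

Consider the example in [18, Section 6]. The class $C$ is the exclusive disjunction of two Boolean attributes $A_1,A_2$. In the labelled learning set, $A_2$ is hidden exactly when $(A_1,A_2)=(1,0)$. In operation, it is hidden exactly when $(A_1,A_2)=(1,1)$, and we let no class be shown. Take for $\mathcal D$ all eight triples $(a_1,a_2,c)$, so that the rule is not told how $C$ arises. Let $x$ and $y$ be the probabilities of $(1,0)$ and $(1,1)$.

The core of the first regime determines $\vartheta$ on $A_1=0$. It also forces
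$$\vartheta(1,1,0)=y,\qquad\vartheta(1,0,0)=0,\qquad\vartheta(1,0,1)+\vartheta(1,1,1)=x .$$
In the second regime, the observation $(1,0,?)$ has frequency $x$. This forces $\vartheta(1,0,1)=x$ and uses up all that mass. Hence $(1,?,?)$ can only come from $(1,1,0)$, and $V(\Theta^2,\mu_2)=0$.

On that pattern, the precise classifier of [18] is always wrong and CIR is indeterminate. The priced rule has an error rate that tends to zero, and it certifies this without a single new label. There is no conflict with the derivation of CIR, which concerns one unit conditionally on the data, whereas (5) concerns a sum over units.

## 4 The Exact Regret in the General Setting

From now on $\theta$ is known and strictly positive, and $B\ge1$ is fixed. Define
$$\operatorname{Reg}_T:=\min_{\text{rule}}\ \max_{\text{IP}}\ E\Big[\sum_{t=1}^T\ell(p_t,d_t)-T\,V_B(\{\theta\},\hat\mu_{[1,T]})\Big].$$
Put $\beta_T:=\sqrt T\rho_T\sim\sqrt T\ln T/\pi$. The positive constants $c$ and $C$ may depend on $\mathcal D,\mathcal O,\ell,\theta,B$.

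### 4.1 The Constant

For $q\in\Delta(o)$, define the *gap*
$$\gamma(o,q,\varphi):=\psi_o(\varphi)+\langle\varphi,q\rangle-H(q)\ge0 .$$
It is convex in $q$, and it vanishes when $o$ is a singleton.

Fix an IP, and let $q_t$ be the law of $d_t$ given $o_1,\dots,o_t$. The best rule against this IP has expected loss $E\sum_tH(q_t)$. By (3), its regret is
$$E\max_{\varphi\in K}\Big[\Big\langle\varphi,\sum_t(q_t-\theta)\Big\rangle-\sum_t\gamma(o_t,q_t,\varphi)\Big]. \tag{9}$$
Rules and IPs form polytopes, and the regret is affine in each. By the minimax theorem, $\operatorname{Reg}_T$ is the maximum of (9) over IPs.

For non-singleton $o$, the polytopes $\{q\in\Delta(o):\ell(a,q)=H(q)\}$, $a\in\mathcal A$, cover $\Delta(o)$. Let $\mathcal V$ be the finite set of pairs $v=(o,q^v)$ in which $q^v$ is a vertex of one of them. Put $\gamma_v(\varphi):=\gamma(o,q^v,\varphi)$. Since $H$ is linear on each polytope, every $q\in\Delta(o)$ has a convex decomposition into vertices attached to $o$ such that
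$$q=\sum_v\lambda(v)q^v,\qquad\gamma(o,q,\cdot)=\sum_v\lambda(v)\gamma_v . \tag{10}$$

To each $S\subseteq\mathcal V$ we attach three objects.

- The price set $\Phi_S:=\{\varphi\in K:\gamma_v(\varphi)=0\text{ for all }v\in S\}$. We call $S$ *feasible* if $\Phi_S\ne\emptyset$.
- The *components* of $S$. These form the finest partition of $\mathcal D$ such that, for each $o$, the supports of all $q$ with $(o,q)\in S$ lie in one part.
- The linear map $P_Se_d:=e_d-\theta(\cdot\mid A)$, where $A$ is the component of $d$.

Let $\Omega:=\operatorname{diag}\theta-\theta\theta^\top$. Then $P_S\Omega P_S^\top\preceq\Omega$ is the expected conditional covariance of $e_{d_1}$ given its component. Let $G_1,G_2,\dots$ be IID $\mathcal N(0,\Omega)$, and define
$$\kappa:=\sup\ E\max_{\varphi\in\Phi_{S_N}}\Big\langle\varphi,\frac1{\sqrt N}\sum_{b=1}^NP_{S_b}G_b\Big\rangle. \tag{11}$$
The supremum is over $N$ and over feasible sets $S_1\subseteq\dots\subseteq S_N$, where $S_b$ is a measurable function of $G_1,\dots,G_{b-1}$. We have $0\le\kappa\le B\sqrt k$.

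The definition expresses a trade-off. By enlarging $S$, the IP confuses more values and so hides more of the sampling noise. It also narrows, permanently, the set of prices that can be optimal.

### 4.2 Sums of Forecasts

Let $\xi_1,\dots,\xi_n$ be IID centred vectors with covariance $\Omega$. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be *arbitrary* $\sigma$-fields, and put $Y:=\sum_tE[\xi_t\mid\mathcal F_t]$. The next two lemmas hold for any covariance $\Omega$, and their constants depend only on the law of $\xi_1$.

**Lemma 5.** *We have $E|Y|^2\le\beta_n^2\operatorname{tr}\Omega$. If $\xi_1$ is bounded, then also*
$$E\big|E[Y\mid\mathcal F_0]\big|\le C\sqrt n,\qquad E|Y|^4\le C\beta_n^4,\qquad E[YY^\top\mid\mathcal F_0]\preceq\beta_n^2(\Omega+M_n),$$
*where the random matrix $M_n$ satisfies $E|M_n|\le C\rho_n^{-1/2}$.*

*Proof.* Fix a vector $u$, and put $x_t:=\langle u,\xi_t\rangle$ and $y:=\langle u,Y\rangle$. For $Z\in L^2$ let $Z_t:=E[Z\mid\mathcal F_t]$. Put $D_1:=Z_1$ and $D_t:=Z_t-Z_{t-1}$ for $t>1$. Then $(Z_t)_t=Q^2D$, so
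$$E[yZ\mid\mathcal F_0]=E\Big[\sum_tx_tZ_t\,\Big|\,\mathcal F_0\Big]=E[\langle Q^\top x,QD\rangle\mid\mathcal F_0]. \tag{12}$$
The $D_t$ are conditionally orthogonal, whence $E[|QD|^2\mid\mathcal F_0]\le\rho_nE[Z^2\mid\mathcal F_0]$. Take $Z=y$ and apply the Cauchy–Schwarz inequality. Since $u$ is arbitrary,
$$E[YY^\top\mid\mathcal F_0]\preceq\rho_nE[\Xi\mid\mathcal F_0],\qquad\Xi:=\sum_{s,t}(QQ^\top)_{st}\,\xi_s\xi_t^\top .$$
As $E\Xi=\operatorname{tr}(QQ^\top)\Omega\preceq n\rho_n\Omega$, the first claim follows.

For bounded $\xi_1$, each entry of $\Xi$ has variance at most
$$C\sum_{s,t}(QQ^\top)_{st}^2\le C\|Q\|_{\rm op}^2\operatorname{tr}(QQ^\top)\le Cn^2\rho_n .$$
So we may take $M_n:=E[\Xi-E\Xi\mid\mathcal F_0]/(n\rho_n)$. For $|u|=1$, the same estimate gives $\|Q^\top x\|_{L^4}\le C\sqrt{n\rho_n}$.

Burkholder's inequality [4] compares two Hilbert-valued martingales on the same filtration. If the differences of the first, including its initial term, are pointwise no larger in norm than those of the second, then its $L^{4/3}$ norm is at most three times that of the second. Applied to $QD=\sum_tD_t\,Qe_t$, it gives $\|QD\|_{L^{4/3}}\le3\sqrt{\rho_n}\|Z\|_{L^{4/3}}$. Hölder's inequality in (12), followed by duality, yields $\|y\|_{L^4}\le C\beta_n$.

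Finally, $E[Y\mid\mathcal F_0]=E[\sum_t\xi_t\mid\mathcal F_0]$, which gives the remaining bound. ∎

**Lemma 6.** *Let $\xi_1$ be bounded, and let $G\sim\mathcal N(0,\Omega)$ be independent of everything else. Uniformly over the $\sigma$-fields and over $\mathcal F_0$-measurable random convex 1-Lipschitz functions $f$,*
$$E[f(Y/\beta_n)-f(G)]\le o(1).$$

*Proof.* We may suppose that $f(0)=0$. Fix $N$ and split time into $N$ blocks of nearly equal length. Let $y_b$ be the contribution of block $b$ to $Y/\beta_n$, and put $x_b:=y_1+\dots+y_b$. Apply Lemma 5 to each block. As $n\to\infty$, conditionally on the $\sigma$-field preceding the block, $y_b$ has mean $o(1)$ and second moment matrix $\preceq\Omega/N+o(1)$, with errors measured in $L^1$. Also $E|y_b|^3\le CN^{-3/2}$.

Let $u_b$ be the convolution of $f$ with $\mathcal N(0,\varepsilon^2\mathrm{Id}+(1-b/N)\Omega)$. Its first three derivatives are bounded by a constant $C_\varepsilon$, and its Hessian is positive semidefinite. Taylor's formula gives
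$$Eu_b(x_b)\le E\Big[u_b(x_{b-1})+\frac1{2N}\operatorname{tr}\big(\Omega\nabla^2u_b(x_{b-1})\big)\Big]+C_\varepsilon N^{-3/2}+o(1).$$
The function $u_{b-1}$ is the convolution of $u_b$ with $\mathcal N(0,\Omega/N)$. By Taylor's formula again, the bracket is at most $u_{b-1}(x_{b-1})+C_\varepsilon N^{-3/2}$. Sum over $b$ and use $f\le u_N$:
$$Ef(Y/\beta_n)\le Ef(G)+C\varepsilon+C_\varepsilon N^{-1/2}+o(1).$$
Let $n\to\infty$, then $N\to\infty$, then $\varepsilon\to0$. ∎

### 4.3 What No IP Can Exceed

**Lemma 7.** $\limsup_T\operatorname{Reg}_T/\beta_T\le\kappa$.

*Proof.* Fix $\Lambda\ge1$ and $N$. All $o(1)$ terms refer to $T\to\infty$ and are uniform over IPs. We use Lemmas 5 and 6 with $\xi_t=e_{d_t}-\theta$ and $\mathcal F_t=\sigma(o_1,\dots,o_t)$.

Decompose $q_t$ as in (10), with weights $\lambda_t(v)$. Set all weights to zero if $o_t$ is a singleton. Put
$$S(t):=\Big\{v:\sum_{s\le t}\lambda_s(v)\ge\Lambda\beta_T\Big\},\qquad U(y,S):=\max_{\varphi\in K}\Big[\langle\varphi,y\rangle-\Lambda\sum_{v\in S}\gamma_v(\varphi)\Big].$$
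Split time into $N$ nearly equal blocks. Let $S_b$ be the value of $S(\cdot)$ just before block $b$, and put $y_b:=\beta_T^{-1}\sum_{t\in\text{block }b}(q_t-\theta)$. Then (9) is at most $\beta_T\,EU(\sum_by_b,S_N)$.

*Step 1: noise between components is negligible.* Put
$$z_b:=y_b-P_{S_b}y_b=\sum_Ay_b(A)\,\theta(\cdot\mid A),$$
where $A$ ranges over the components of $S_b$. Lemma 5 gives $\sum_bE|z_b|^4\le C/N$. We claim that $\sum_bE|z_b|\le C\Lambda+o(1)$.

The set $S(\cdot)$ changes in at most $|\mathcal V|$ blocks. These contribute at most $|\mathcal V|\,E\max_b|z_b|\le C$. In any other block, write
$$\beta_Ty_b(A)=\sum_t\big(q_t(A)-1_A(d_t)\big)+\sum_t\xi_t(A).$$
The last sums contribute $O(\sqrt T)=o(\beta_T)$ in expectation. At time $t$, the vertices in $S(t)$ attached to $o_t$ are supported in one component. Therefore, summing over the components of $S(t)$,
$$E\Big[\sum_A|q_t(A)-1_A(d_t)|\,\Big|\,\mathcal F_t\Big]=2\Big(1-\sum_Aq_t(A)^2\Big)\le4\big(1-\max_Aq_t(A)\big)\le4\sum_{v\notin S(t)}\lambda_t(v).$$
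By the definition of $S(t)$, the right sides add up to at most $4|\mathcal V|\Lambda\beta_T$. This proves the claim.

Hölder's inequality now gives
$$\sum_bE|z_b|^2\le\Big(\sum_bE|z_b|\Big)^{2/3}\Big(\sum_bE|z_b|^4\Big)^{1/3}\le C\Lambda^{2/3}N^{-1/3}+o(1).$$
By Lemma 5, the $z_b$ are martingale differences up to $o(1)$ in $L^1$. So
$$E\Big|\sum_bz_b\Big|\le C\Lambda^{1/3}N^{-1/6}+o(1). \tag{13}$$

*Step 2: replacement by Gaussian variables.* Put $U_N:=U$ and
$$U_{b-1}(x,S):=\max_{S'\supseteq S}EU_b\big(x+P_{S'}G_b/\sqrt N,\,S'\big).$$
These functions are convex and $B\sqrt k$-Lipschitz in $x$. Put $x_b:=\sum_{i\le b}P_{S_i}y_i$ and $S_0:=\emptyset$. Both $x_{b-1}$ and $S_b$ are known before block $b$, and $\beta_n/\beta_T\to N^{-1/2}$ when $n\sim T/N$. Thus Lemma 6 gives
$$EU_b(x_b,S_b)\le EU_{b-1}(x_{b-1},S_{b-1})+o(1).$$
Hence $EU(x_N,S_N)\le U_0(0,\emptyset)+o(1)$.

*Step 3: removal of the penalty.* The value $U_0(0,\emptyset)$ is attained by a strategy as in (11), except that its sets may be infeasible. Let $y$ be its final Gaussian sum and $S$ its final set. Freeze the strategy at its last feasible set, which may be $S_0=\emptyset$. This gives a strategy allowed in (11), with final sum $\hat y$ and final set $\hat S$. If $S$ is feasible, then $(\hat y,\hat S)=(y,S)$.

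Hoffman's error bound [8] says that the distance to a non-empty polyhedron is at most a constant times the violation of its defining inequalities. So on $K$ we have $\sum_{v\in S}\gamma_v\ge c\operatorname{dist}(\cdot,\Phi_S)$ for feasible $S$. For infeasible $S$, compactness gives $\sum_{v\in S}\gamma_v\ge c$.

Put $X:=B\sqrt k(|y|+|\hat y|)$. The difference $U(y,S)-\max_{\varphi\in\Phi_{\hat S}}\langle\varphi,\hat y\rangle$ is always at most $X$. By the two bounds just stated, it is non-positive when $X\le c\Lambda$. Since $EX^2\le4B^2k$, we get $U_0(0,\emptyset)\le\kappa+C/\Lambda$.

Together with (13), this yields
$$\limsup_T\operatorname{Reg}_T/\beta_T\le\kappa+C/\Lambda+C\Lambda^{1/3}N^{-1/6}.$$
Let $N\to\infty$, then $\Lambda\to\infty$. ∎

### 4.4 A Least Favourable IP

Fix a feasible $S$. Call $o$ *active* if $(o,q)\in S$ for some $q$, and let $q_o$ be the average of these $q$. Put $q_{\{d\}}:=e_d$. By convexity of the gap,
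$$\gamma(o,q_o,\varphi)=0\quad\text{for all }\varphi\in\Phi_S. \tag{14}$$
We construct an IP that holds the posteriors essentially at $q_o$, while the observed frequencies move on the scale $\beta_T$.

**Lemma 8.** *There is an IP that uses only singletons and active observations, defined jointly with a vector $G\sim\mathcal N(0,\Omega)$, such that:*

*(a) uniformly over rules, the expected total loss is at least $E\sum_tH(q_{o_t})-o(\beta_T)$;*

*(b) $E\big|\sum_t(q_{o_t}-\theta)-\beta_TP_SG\big|=o(\beta_T)$.*

*Proof.* Suppose first that $\mathcal D$ is a single component, so that $P_SG=G$. If $k=1$, reveal everything. Otherwise let $m:=\lceil\ln^2T\rceil$, and let $m'$ be a constant chosen below. Form $n:=\lfloor T/(m+m')\rfloor$ blocks of $m+m'$ units. The $O(m)$ remaining units are drawn independently and revealed.

Each active observation will occur $\nu:=\lfloor\varepsilon m\rfloor$ times in each block. Choose the constant $\varepsilon>0$ so that $\bar q:=\nu\sum_{o\text{ active}}q_o\le m\theta/2$ coordinatewise.

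*Step 1: what is disclosed about the future.* Take IID pairs $(X_j,g_j)$, $j\le n$, with $X_j$ multinomial$(m,\theta)$ and $g_j\sim\mathcal N(0,\Omega)$. By the central limit theorem and the equality of second moments, they can be coupled so that
$$E\big|(X_j-m\theta)/\sqrt m-g_j\big|^2\to0. \tag{15}$$

The $n\times n$ triangular matrix of ones $L$ has singular values $\big[2\sin\frac{(2i-1)\pi}{4n+2}\big]^{-1}$, $i\le n$. Their sum is at least $n\ln n/\pi$. By the polar decomposition, there is an orthogonal matrix $W$ for which $\operatorname{tr}(WL)$ equals that sum.

The vectors $Z_i:=\sum_jW_{ij}g_j$ are IID $\mathcal N(0,\Omega)$. With $\tau_i:=(WL)_{ii}$, we have
$$\sum_jE[g_j\mid Z_1,\dots,Z_j]=\sum_i\tau_iZ_i=:|\tau|\,G .$$
Here $|\tau|\ge\sqrt n\ln n/\pi$ by Cauchy–Schwarz, and $|\tau|\le\beta_n$ by Lemma 5. So $\sqrt m\,|\tau|\sim\beta_T$.

Put $\alpha_j:=E[X_j\mid Z_1,\dots,Z_j]$. Applying the first claim of Lemma 5 to the errors in (15), we obtain
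$$E\Big|\sum_j(\alpha_j-m\theta)-\beta_TG\Big|=o(\beta_T). \tag{16}$$

*Step 2: rounding without bias.* We would like to reveal the counts $z_j:=\alpha_j+m'\theta-\bar q$. They have an integer sum, but need not be integers. Using fresh randomness, round each coordinate up or down to obtain an integer vector $R_j$ with the same sum and with mean $z_j$. This is possible because a slice of the unit cube at an integer sum has integer vertices. Put $\epsilon_j:=R_j-z_j$. The extra $m'$ units will absorb this error.

Let $X'$ be multinomial$(m',\theta)$, and fix $d_0\in\mathcal D$. For $d\ne d_0$, let $E_d$ denote expectation given the counts of all values other than $d$ and $d_0$. Define
$$s_d:=X'(d)-E_dX'(d),\qquad\chi_d:=\frac{\operatorname{sgn}s_d-E_d\operatorname{sgn}s_d}{E|s_d|}.$$
Then $E\chi_d=0$ and $E[\chi_dX']=e_d-e_{d_0}$. As $E|s_d|\to\infty$ with $m'$, we can fix $m'$ so that all $|\chi_d|\le1/k$.

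Given all previous draws, draw the $X_j'$ independently, with densities $1+\sum_{d\ne d_0}\epsilon_j(d)\chi_d$ relative to the law of $X'$. The conditional mean of $X'_j$ is $m'\theta+\epsilon_j$. Averaging over the rounding restores the multinomial law. Hence the totals $X_j+X_j'$ are IID multinomial$(m+m',\theta)$.

The vector $D_j:=X_j+X_j'-R_j-\bar q$ has coordinate sum zero. The vectors $R_1,\dots,R_j$ depend only on $Z_1,\dots,Z_j$ and fresh randomness, so
$$E[D_j\mid Z_1,\dots,Z_j,R_1,\dots,R_j]=\alpha_j+m'\theta+\epsilon_j-R_j-\bar q=0. \tag{17}$$

*Step 3: assigning observations.* Join $d$ to an active $o$ when $q_o(d)>0$. This bipartite graph is connected. By routing along a spanning tree, we can associate linearly with each zero-sum vector $D$ a signed table $\Gamma(D)$ on its edges, with row sums $D$ and column sums zero. The table
$$J_j(d,o):=\nu q_o(d)+\Gamma(D_j)(d,o)$$
has integer row sums $X_j+X'_j-R_j$ and column sums $\nu$.

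Call an outcome *good* if $|X_j-m\theta|$ and $|\alpha_j-m\theta|$ are at most $\varepsilon'm$ for all $j$. For a small constant $\varepsilon'$ and large $T$, this makes all $J_j$ and $R_j$ non-negative. Hoeffding's exponential moment bound holds for $X_j$ and, by Jensen's inequality, for $\alpha_j$. So the probability of a bad outcome is at most $Cne^{-cm}=o(1/T)$.

On a good outcome, draw a non-negative integer table on the same edges, with the same margins and with mean $J_j$. This is possible because transportation polytopes with integer margins have integer vertices. List each pair $(d,o)$ as often as this table prescribes, add $R_j(d)$ copies of $(d,\{d\})$, and shuffle uniformly. On a bad outcome, shuffle ideal values with counts $X_j+X'_j$ in each block and reveal them all.

In both cases the ideal blocks are independent uniform arrangements of their counts. The ideal data are therefore exactly IID with law $\theta$, and the joint law defines an IP.

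*Step 4: verification.* On a good outcome, block $j$ contributes
$$R_j+\bar q-(m+m')\theta=\alpha_j-m\theta+\epsilon_j$$
to $\sum_t(q_{o_t}-\theta)$. The $\epsilon_j$ are bounded and orthogonal. So (16) gives (b).

For (a), generate each shuffle in two stages. First arrange the observations by an independent uniform permutation. Then distribute the ideal values uniformly among the positions carrying each observation. The first stage defines a *nominal* sequence $\tilde o$ also on bad outcomes; if $R_j$ has a negative coordinate, use a fixed list of singletons in its place. Let $\tilde p_t$ be the rule's response to $\tilde o$. In block $j$, both $\tilde o_t$ and $\tilde p_t$ depend only on $R_1,\dots,R_j$ and the permutations.

Condition on the draws of Steps 1 and 2 and on the permutations. On a good outcome, the expected loss in block $j$ is
$$\sum_t\ell(\tilde p_t,q_{\tilde o_t})+\frac1\nu\sum_{t:\ \tilde o_t\text{ active}}\ell\big(\tilde p_t,\Gamma(D_j)(\cdot,\tilde o_t)\big).$$
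Both terms are $O(m)$ on all outcomes. The first is at least $\sum_tH(q_{\tilde o_t})$. The second has unconditional mean zero, by (17). Including or excluding the bad outcomes changes the total expectation by $o(1)$. This proves (a).

*Step 5: several components.* First draw the component of every unit. Then apply the construction independently to the $T_A$ units of each component $A$, with law $\theta(\cdot\mid A)$ and Gaussian vector $G_A$. Given the component labels and the other subsequences, a rule acts as a rule for subsequence $A$. So (a) is inherited.

We have $E|T_A-T\theta(A)|\le\sqrt T$, and $\beta_{T_A}/\beta_T\to\sqrt{\theta(A)}$ in $L^2$. Thus (b) holds with $\sum_A\sqrt{\theta(A)}\,G_A$ in place of $P_SG$. This vector has law $\mathcal N(0,P_S\Omega P_S^\top)$, so we can draw $G$ conditionally on $P_SG$ being equal to it. ∎

**Theorem 9 (Exact regret theorem).** *Let $\mathcal D$ and $\mathcal A$ be finite, let $\mathcal O$ contain the singletons, let $\theta$ be known and strictly positive, and fix $B\ge1$. Over all IPs satisfying (1),*
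$$\operatorname{Reg}_T=\Big(\frac\kappa\pi+o(1)\Big)\sqrt T\,\ln T,$$
*where $\kappa$ is given by (11).*

*Proof.* Lemma 7 is the upper bound. For the lower bound, fix a strategy in (11). Use $N$ phases of $\lfloor T/N\rfloor$ units, and reveal the remaining units. In phase $b$, apply Lemma 8 with fresh randomness to the set $S_b(G_1,\dots,G_{b-1})$. Call the resulting Gaussian vector $G_b$.

The conditional laws of $G_b$ and of the ideal data of phase $b$ do not depend on earlier phases. So the $G_b$ are IID, and (1) holds.

Let $q_t^*$ denote $q_{o_t}$ for the set in force at time $t$. By Lemma 8(a), applied conditionally on earlier phases, every rule has expected loss at least $E\sum_tH(q^*_t)-o(\beta_T)$. A price $\varphi\in\Phi_{S_N}$ lies in every $\Phi_{S_b}$. By (3) and (14), it satisfies
$$T\,V_B(\{\theta\},\hat\mu_{[1,T]})\le\sum_tH(q_t^*)-\Big\langle\varphi,\sum_t(q_t^*-\theta)\Big\rangle .$$
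Optimize over $\varphi\in\Phi_{S_N}$ and use Lemma 8(b). It follows that $\liminf_T\operatorname{Reg}_T/\beta_T$ is at least the value of the chosen strategy. Taking the supremum gives $\kappa$. ∎

## 5 Does It Matter Whether the IP Is ID?

We keep the assumptions of Theorem 9. Call an observation $o$ *determinate* if a single action minimizes $\ell(\cdot,d)$ for all $d\in o$.

**Theorem 10 (Separation theorem).** *If every observation is determinate, then $\kappa=0$ and $\operatorname{Reg}_T\le B\sqrt{kT}$. Otherwise $\kappa>0$, whereas the minimax regret over ID IPs, and also over IID IPs, has order $\sqrt T$.*

*Proof.* In the first case, a fixed rule incurs the loss $H(e_{d_t})$ on every unit. Since $\psi_{o_t}(\varphi)\ge H(e_{d_t})-\varphi(d_t)$, its regret is at most
$$E\max_{\varphi\in K}\Big\langle\varphi,\sum_t(e_{d_t}-\theta)\Big\rangle\le B\sqrt{kT}.$$
Theorem 9 then gives $\kappa=0$.

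Now suppose that $o$ is not determinate. The relative interior of $\Delta(o)$ is connected. It is covered by the finitely many closed sets on which the distinct vectors $\ell(a,\cdot)|_o$ are optimal, and none of these sets covers it alone. So some $q$ with support $o$ has two optimal actions $a,a'$ whose losses differ on $o$.

The prices $\varphi:=\ell(a,\cdot)$ and $\varphi':=\ell(a',\cdot)$ lie in $K$ and have zero gap at $(o,q)$. Their difference is non-zero on $o$ and has $q$-mean zero. So it is not constant on $o$.

Let $S$ consist of the vertices with positive weight in the decomposition (10) of $q$. Then $\varphi,\varphi'\in\Phi_S$, and $o$ is a component. Taking $N=1$ in (11) gives
$$\kappa\ge\tfrac12E|\langle\varphi-\varphi',P_SG_1\rangle|>0 .$$

Next consider the IPs under which each $d_t$ is independent of $(d_s,o_s)_{s<t}$. They form a polytope that contains the ID IPs, so the minimax argument for (9) applies to this class. Under such an IP the vectors $q_t-\theta$ are martingale differences. Hence (9) is at most $B\sqrt{kT}$.

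Finally, consider the IID IP that reports $o$ with a small fixed probability and posterior $q$, and otherwise reports singletons. For it, (9) is at least $\frac12E|\sum_t\langle\varphi-\varphi',q_t-\theta\rangle|$. The summands are IID, centred and non-degenerate, so this is at least $c\sqrt T$. ∎

In particular, whenever some observation is not determinate, the order $\sqrt T\ln T$ in Theorem 3 cannot be improved. The constant has a closed form in a familiar case, which includes one block of attributes being either recorded or missing.

**Proposition 11.** *Suppose in addition that the actions are the classes, that $\ell(a,d)$ is 0 if $a$ is the class of $d$ and 1 otherwise, and that the non-singleton observations $o^1,\dots,o^J$ are disjoint. Let $p^j$ be the class distribution under $\theta(\cdot\mid o^j)$, and let $N^j\sim\mathcal N(0,\operatorname{diag}p^j-p^jp^{j\top})$. Then*
$$\kappa=\sum_j\sqrt{\theta(o^j)}\;E\max_aN^j_a .$$

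*Proof.* Put $f(y):=\sum_j\max_a\sum_{d\in o^j}\ell(a,d)y(d)$. Let $\Omega^*$ be the expected conditional covariance of $e_{d_1}$ for the partition into the $o^j$ and the remaining singletons, and let $G^*\sim\mathcal N(0,\Omega^*)$. By the symmetry of Gaussian laws, the asserted value is $Ef(G^*)$.

Take a strategy in (11), with final sum $y$, and let $\varphi\in\Phi_{S_N}$. Let $A_j\subseteq o^j$ be the union of the supports attached to $o^j$ in $S_N$. If $p$ attains the minimum in $\psi_{o^j}(\varphi)$, the zero gaps force $\ell(p,\cdot)-\varphi$ to be constant on $A_j$. The vector $y$ sums to zero on each $A_j$ and vanishes outside their union. Hence $\langle\varphi,y\rangle\le f(y)$.

Each $P_S\Omega P_S^\top$ is $\preceq\Omega^*$, and $f$ is convex. Replace the Gaussian increments one at a time, starting from the last. Jensen's inequality gives $Ef(y)\le Ef(G^*)$.

Conversely, choose $q^j$ with support $o^j$ and with equal mass on each class present in $o^j$. Let $S$ collect the vertices of positive weight in their decompositions, so that $P_S\Omega P_S^\top=\Omega^*$. For any choice of present classes $a_j$, the price equal to $\ell(a_j,\cdot)$ on $o^j$ and to zero elsewhere lies in $\Phi_S$. Absent classes never improve the maxima in $f(G^*)$, because $G^*(o^j)=0$. So $N=1$ attains $Ef(G^*)$. ∎

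For the exclusive disjunction, take $\mathcal D=\{0,1\}^2$ with the known uniform law, and let $A_2$ be possibly missing. Then $\kappa=1/\sqrt\pi$, and
$$\operatorname{Reg}_T\sim\pi^{-3/2}\sqrt T\,\ln T .$$

## 6 Conclusions

For IID categorical data, an unknown and changing incompleteness process does not prevent empirical evaluation. An accuracy measured in the past cannot be carried over, but the loss on the current stretch of data can be bounded from its own unlabelled observations, together with what has been learned about the ideal law. Pricing the completions gives a rule that attains this bound up to $O(\sqrt T\ln T)$. For a known positive law, Theorem 9 gives the minimax regret to first order, and Theorem 10 shows that its logarithm comes from the IP's access to other units.

The results have limits. The guarantees concern sums of losses, not individual units. The explicit rule has the optimal order, but we do not claim that it attains the constant $\kappa/\pi$; that constant is attained by a rule obtained from the minimax theorem. The exact constant is proved only for known $\theta$. Finally, the bounds and the computations grow with $k$, which is exponential in the number of attributes, and we have not exploited knowledge that part of the IP coarsens at random.
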